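# Intrinsic Dimension Does Not Bound the Latent Dimension of a Tight Rate-Distortion Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Every autoencoder gives an upper bound on the rate-distortion (R-D) function of its data, and the decoder loses nothing if it is bijective (Yang & Mandt, 2022). Practical decoders start from fewer dimensions than the data has, which seems harmless when the data has low intrinsic dimension. We ask how many latent dimensions a decoder needs for the bound to be tight under squared error, and show that no function of the intrinsic dimension is enough. For every $m$ we construct a source in $\mathbb R^{2m}$, supported on finitely many compact analytic manifolds of dimension at most **three**, whose only optimal reproduction distribution at a certain distortion is uniform on an $m$-dimensional torus. With bounded intrinsic dimension, any fixed fraction below one of the nominal dimension can be necessary. A discrete source in $\mathbb R^n$ with unbounded support can need $n-1$ latent dimensions. Conversely, every source needs at most $-2DR'(D)$ dimensions on average, and a compact source needs a number logarithmic in its covering number. Our construction shows that the last bound is optimal up to a doubly logarithmic factor.

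## 1 Introduction

Learned compression rests on the belief that images, speech and physical measurements have far fewer degrees of freedom than coordinates. An autoencoder exploits this by passing the data through a smaller latent space, whose size is one of the first choices its designer makes.

The same choice arises when autoencoders are used to measure the limits of compression. Yang & Mandt (2022) attach to each decoder $\omega$ a function $R_\omega(D)\ge R(D)$, and prove equality when $\omega$ is bijective. On an $n$-dimensional Gaussian source, their upper bound becomes loose once the latent space has fewer than $n$ dimensions. For their lower bound, they find that the *intrinsic* dimension of the data matters much more than $n$. It is natural to ask whether the intrinsic dimension also governs the upper bound. *If the data lies on a $d$-dimensional set, do $d$ latent dimensions, or at least some function of $d$, suffice for $R_\omega(D)=R(D)$?*

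There are good reasons to expect so. A source on $N$ points has, at each slope of the R-D curve, an optimal reproduction on at most $N$ points (Lindsay, 1983). Optimal reproductions also tend to be simpler than their sources: for a bounded scalar source they are finitely supported (Fix, 1978; Rose, 1994).

In this work we show that the answer is no, and identify quantities that do control the latent dimension. Our results are the following.

1. We bound the latent dimension, on average by the slope of the R-D curve and in the worst case by the logarithm of a covering number. On a compact manifold, the intrinsic dimension suffices at high rates.
2. We construct compact sources of intrinsic dimension three that need arbitrarily many latent dimensions. Dimension two is enough if infinitely many components are allowed.
3. We construct a discrete source in $\mathbb R^n$ whose only optimal reproduction, at a certain distortion, is uniform on a sphere.

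Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds. Related work, examples and limitations follow in Sections 5 to 7. Complete proofs are in the Appendix.

## 2 Background

Let $X\sim P$ take values in $\mathbb R^n$, with $\mathbb E|X|^2<\infty$. Rates are in nats. For a measurable decoder $\omega:\mathcal Z\to\mathbb R^n$, define

$$R(D)=\inf_{\mathbb E|X-Y|^2\le D}I(X;Y),\qquad R_\omega(D)=\inf_{\mathbb E|X-\omega(Z)|^2\le D}I(X;Z).$$

The encoder is an arbitrary Markov kernel. We call $\omega$ *tight at $D$* if $R_\omega(D)=R(D)$.

Because of space-filling curves, counting dimensions requires some regularity. The **latent dimension** $m^*(D)$ is the least $m\ge0$ for which some Lipschitz decoder, defined on finitely many copies of $[0,1]^m$, is tight at $D$. For $m\ge1$, one copy is enough by Lipschitz extension.

Our lower bounds use only that the closure of the decoder's image has Hausdorff dimension at most $m$. They therefore also cover networks on all of $\mathbb R^m$ with ReLU, tanh or softplus activations, whose images have this property by o-minimality (Wilkie, 1996; van den Dries, 1998).

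Let $F(\lambda)=\inf_D\{R(D)+\lambda D\}$. We say that $\lambda>0$ is *associated to* $D$ if $R(D)+\lambda D=F(\lambda)$. Where $R$ is differentiable, this means $\lambda=-R'(D)$. Put

$$K(x,y)=e^{-\lambda|x-y|^2},\qquad g_Q(x)=\int K(x,y)\,Q(dy).$$

Then $F(\lambda)=\min_Q\mathbb E[-\log g_Q(X)]$, and we call the minimizers *optimal reproduction distributions*. They all give the same function $g=g_Q$ on the support of $P$, and its partition function satisfies

$$\Psi(y):=\mathbb E\left[\frac{K(X,y)}{g(X)}\right]\le1\quad\text{for all }y. \tag{1}$$

Every minimizer is supported on the **contact set** $M=\{y:\Psi(y)=1\}$. These facts are due to Csiszár (1974); see Lemma A.1.

Inequality (1) is the constraint behind Yang and Mandt's lower bound. It also decides when their upper bound is tight. A decoder on a compact latent space is tight if it is continuous and its image contains $M$. Any tight decoder has the support of a minimizer in the closure of its image (Lemma A.2).

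## 3 Upper Bounds on the Latent Dimension

For a Gaussian source, reverse water-filling spends one latent dimension on each direction in which the error reaches the water level $1/(2\lambda)$. A local form of this rule gives an upper bound for every source.

For $y\in M$, let $\Sigma_y$ be the covariance of $X$ given $Y=y$ under an optimal channel. The Hessian of $\Psi$ at $y$ is $4\lambda^2\Sigma_y-2\lambda I$. The contact set can therefore extend only in directions where $\Sigma_y$ has eigenvalue $1/(2\lambda)$, and it remains to count those directions.

**Theorem 3.1.** *(What controls the latent dimension.)* Let $\lambda$ be associated to $D$.

1. Let $Y$ be the output of an optimal channel at $D$. There are countably many smooth submanifolds $M_j\subset\mathbb R^n$ and a label $J=J(Y)$ such that $Y\in M_J$ almost surely and $\mathbb E[\dim M_J]\le2\lambda D$.
2. If $\mathcal N$ balls of radius $\lambda^{-1/2}$ cover the support of $P$, then
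$$m^*(D)\le2\left(2+\sqrt{1+\log\mathcal N}\right)^2.$$
3. Suppose that the support lies in a finite disjoint union of compact $C^2$ submanifolds, possibly with boundary, of dimension at most $d$. Then $m^*(D)\le d$ once $\lambda$ exceeds a constant depending only on these manifolds.

The proof is in Appendix A.2. Part 3 confirms the usual intuition when the distortion is small enough for the data manifold to look flat. At moderate distortion, part 2 leaves room for much more, and we show next that this room is needed.

## 4 Lower Bound Construction

A large latent dimension is hard to force. The function $\Psi$ must be exactly constant on an $m$-dimensional set, which is an $m$-parameter family of equations. The unknown density of the source depends on only $d$ parameters. Approximating a high-dimensional source does not help by itself, since after any finite discretization a finite reproduction is optimal.

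Write $S$ for the unit sphere in $\mathbb R^b$, and $T=S^k\subset\mathbb R^{bk}$ for the product of $k$ copies of it.

**Theorem 4.1.** *(Bounded intrinsic dimension, unbounded latent dimension.)* Let $b\ge2$, $k\ge1$ and $n=bk$. There are a source on $\mathbb R^n$, a constant $c>0$ and a distortion $D$ with the following properties.

1. The support is a finite disjoint union of compact real-analytic submanifolds, possibly with boundary, of dimension at most $2b-1$. The source has a positive analytic density on each.
2. The slope parameter $\lambda=1/(2c)$ is associated to $D$, and the only optimal reproduction distribution is uniform on $cT$. Hence $m^*(D)=(1-1/b)\,n$.

Property 2 also holds for a source whose support is compact and has Hausdorff dimension at most $2b-2$.

Taking $b=2$ gives intrinsic dimension three (or two) and latent dimension $n/2$. We describe the construction here and verify it in Appendices A.3 and A.4.

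**Working from the dual side.** We first design the partition function and then read off the source. For a measure $\mu$ on $(\mathbb R^b)^j$, let $\hat\mu(w)=\int e^{\langle x,w\rangle}\mu(dx)$. Write $\mu\sim\mu'$ if $\hat\mu$ and $\hat\mu'$ have the same values and gradients on $S^j$.

Let $\kappa$ be the uniform measure on $S$, scaled so that $\hat\kappa=1$ on $S$. The measure $\kappa^{\otimes k}$ produces the contact set we want, but its support is all of $T$. Any positive measure that is equivalent to it and close enough to it produces the same contact set. We look for one with a low-dimensional support.

**Sweeping the error outward.** In one block, we replace $\kappa$ by many atoms and cancel the discretization error exactly with small densities on two larger spheres. This gives $\kappa\sim\nu_0+\nu_1$. Here $\nu_0$ is finitely supported and close to $\kappa$, while $\nu_1$ is positive, small and carried by the two spheres.

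**Telescoping.** The product $(\nu_0+\nu_1)^{\otimes k}$ still contains terms with many continuous factors. We group its terms by their first continuous factor, and replace everything after that factor by an equivalent measure $\eta_j\sim\kappa^{\otimes j}$ that lives on a *union* of $j$ spheres:

$$\mu=\nu_0^{\otimes k}+\sum_{j=1}^k\nu_0^{\otimes(j-1)}\otimes\nu_1\otimes\eta_{k-j}\ \sim\ \kappa^{\otimes k}. \tag{2}$$

The measure $\eta_j$ is in general far from $\kappa^{\otimes j}$, but it only appears multiplied by the small measure $\nu_1$. Each piece of $\mu$ is a product of at most two spheres, however large $k$ is.

**Forcing uniqueness.** An optimal reproduction might still use only a small part of the contact set. To prevent this, we average $\mu$ along a short analytic arc of rotations whose continuation is dense in $SO(b)^k$. This adds one intrinsic dimension. By analytic continuation, the values of $g_Q$ on the resulting support determine $Q$.

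Three further results come from the same method.

**Corollary 4.2.** *(An interval of distortions.)* Appending an independent three-valued vector to the source of Theorem 4.1 leaves its intrinsic dimension unchanged and, for a suitable choice of that vector, gives $m^*(D)=(b-1)k$ on a nondegenerate interval of distortions.

**Proposition 4.3.** *(The covering bound is nearly sharp.)* For $b=2$ and $k\ge2$, the source of Theorem 4.1 can be chosen with $\log\mathcal N=O(k\log k)$. Thus Theorem 3.1(2) is optimal up to a factor $O(\log\log\mathcal N)$, even at intrinsic dimension three.

**Theorem 4.4.** *(A discrete source with a continuous reproduction.)* For every $n\ge2$ there is a source on $\mathbb R^n$, with all moments finite, whose support meets each bounded set in finitely many points, and for which the following holds. At a certain distortion $D$, the only optimal reproduction distribution is uniform on a sphere, and $m^*(D)=n-1$.

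## 5 Related Work

**Machine Learning:** The function $R_\omega$ and its comparison with $R$ are from Yang & Mandt (2022). Huang et al. (2020) evaluate a version with a fixed prior. Dai & Wipf (2019) show that, as the decoder variance vanishes, a VAE can fit suitable manifold data once its latent dimension reaches the intrinsic dimension. Theorem 3.1(3) is a rate-distortion counterpart at positive distortion.

Koehler et al. (2021) exhibit asymptotically optimal VAEs whose output has a larger dimension than the data, alongside solutions of the correct dimension. Batson et al. (2021) and Bhadane et al. (2022) study topological obstacles that arise from continuity of the encoder. Our encoders are unrestricted, and the extra dimensions are necessary for every tight decoder.

**Information Theory:** The closest earlier work uses analyticity to show that optimal supports are small. Examples are Fix (1978) and Rose (1994) for scalar sources, and Chan et al. (2005) for vector channel capacity. Améndola & Rodriguez (2026) prove that a finite Gaussian mixture has finitely many modes, so a finite source always has a finite contact set. In contrast, (2) gives a mixing measure on finitely many points, circles and 2-tori whose global modes form a torus of any prescribed dimension.

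The Hessian condition in Section 3 is the splitting criterion of deterministic annealing (Rose et al., 1990). The quantity $2\lambda D$ is a finite-distortion version of the rate-distortion dimension (Kawabata & Dembo, 1994). Dytso & Cardone (2024) solve the uniform source on a sphere, which is our building block. Yang et al. (2023) also construct sources from a prescribed optimal reproduction, using Gaussian convolution, which gives sources of full dimension.

Our sweeping step is a form of classical balayage. Its iteration in Theorem 4.4 follows the idea of pole-pushing in Runge's theorem.

## 6 Examples

**Gaussian sources.** With component variances $v_i$, reverse water-filling gives $2\lambda D=\sum_i\min(1,2\lambda v_i)$. When every variance is above the water level, this equals $n$ and Theorem 3.1(1) is sharp.

**Generated data.** If $X=G(U)$ with $U\in[0,1]^d$ and $G$ an $L$-Lipschitz generator, then $\mathcal N\le(1+L\sqrt{\lambda d})^d$. Hence $O(d\log(2+L\sqrt{\lambda d}))$ latent dimensions suffice. By Theorem 4.1, the dependence on $L\sqrt\lambda$ cannot be removed.

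**Image models.** Yang and Mandt's two models for natural images use about $0.28n$ and $0.66n$ latent dimensions. With $b=4$, a source of intrinsic dimension seven needs $0.75n$. This says nothing about natural images themselves, but it shows that low intrinsic dimension alone cannot guarantee tightness for such a bottleneck. In the usual units, the average bound $2\lambda D$ is about $6.02$ times the number of bits needed per extra dB of PSNR.

## 7 Discussions

An optimal reproduction never needs more points than the source at a given slope, yet it can need arbitrarily many more dimensions. The bounds that do hold depend on the size of the source at the scale of the distortion.

Our lower bounds concern exact tightness. Every decoder with too few dimensions has a positive gap, but there is no uniform lower bound on that gap, since a long enough curve approximates any reproduction distribution. The examples are also tuned to one slope; the interval in Corollary 4.2 is a straight segment of the R-D curve. We do not know whether an unbounded separation can persist over an interval of slopes, or whether it can occur for a source on a compact smooth curve.

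## A Appendix

### A.1 Technical Prerequisites

**Lemma A.1.** *(Optimality conditions; Csiszár, 1974.)* Fix $\lambda>0$.

1. The minimum of $\mathbb E[-\log g_Q(X)]$ exists and equals $F(\lambda)$. A distribution $Q$ attains it if and only if (1) holds with $g=g_Q$.
2. All minimizers have the same $g_Q$ on $\operatorname{supp}P$ and are supported on $M$.
3. Each minimizer gives a channel $K(x,y)Q(dy)/g(x)$ with output law $Q$. This channel attains $R(D)$ at its own distortion $D$, and $\lambda$ is associated to $D$.
4. If $\lambda$ is associated to $D$, then $R(D)$ is attained. Every channel attaining it has the form above and has distortion $D$.

**Lemma A.2.** *(When a decoder is tight.)* Let $\lambda$ be associated to $D$. If $\omega$ is tight at $D$, then $\overline{\omega(\mathcal Z)}$ contains the support of a minimizer. Conversely, if $\mathcal Z$ is a compact metric space, $\omega$ is continuous and $\omega(\mathcal Z)\supseteq M$, then $\omega$ is tight at $D$.

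*Proof.* Suppose that $\omega$ is tight. Choose encoders with distortion at most $D$ and $I(X;Z_i)\to R(D)$, and let $Q_i$ be the law of $\omega(Z_i)$. The Gibbs variational principle and data processing give

$$\mathbb E[-\log g_{Q_i}(X)]\le I(X;Z_i)+\lambda D\longrightarrow F(\lambda).$$

The $Q_i$ have bounded second moments, so a subsequence converges weakly to some $Q$ supported in $\overline{\omega(\mathcal Z)}$. Along it, $g_{Q_i}\to g_Q$ pointwise. Since $-\log g_{Q_i}\ge0$, Fatou's lemma shows that $Q$ is a minimizer.

For the converse, $\omega$ has a Borel right inverse on its image. Applying it to the output of an optimal channel gives $R_\omega(D)\le R(D)$. The reverse inequality is data processing. ∎

### A.2 Proof of Theorem 3.1

For $y\in M$, the probability measure $\pi_y(dx)=K(x,y)P(dx)/g(x)$ is the conditional law of $X$ given $Y=y$. By (1),

$$\Psi(y+h)=e^{-\lambda|h|^2}\,\mathbb E_{\pi_y}e^{2\lambda\langle X-y,h\rangle}\le1\quad\text{for all }h. \tag{3}$$

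The Laplace transform here is finite everywhere, so $\Psi$ is smooth. Differentiating at the maximum $h=0$ shows that $\pi_y$ has mean $y$ and that $\nabla^2\Psi(y)=4\lambda^2\Sigma_y-2\lambda I$. Let $m(y)$ be the dimension of the kernel of this Hessian. Then

$$m(y)\le2\lambda\operatorname{tr}\Sigma_y. \tag{4}$$

Let $\Pi$ be the orthogonal projection onto the range of the Hessian at $y$. The derivative of $\Pi\nabla\Psi$ at $y$ maps onto that range. So, near $y$, the zero set of $\Pi\nabla\Psi$ is a smooth manifold of dimension $m(y)$. It contains a neighborhood of $y$ in $M$, because $\nabla\Psi=0$ on $M$. Call it a *patch at $y$*.

*Part 1.* For each $j$, cover $\{y\in M:m(y)=j\}$ by countably many patches at its own points. Label each $y\in M$ by the first patch of dimension $m(y)$ that contains it. Averaging (4) proves the claim, since $\mathbb E\operatorname{tr}\Sigma_Y=D$.

*Part 2.* Each $y\in M$ is a mean of points of the support, so the closed set $M$ is compact. Finitely many compact pieces of patches cover it. Lemma A.2 then gives $m^*(D)\le\max_{y\in M}m(y)$.

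Rescale so that $\lambda=1$. By (3) and Markov's inequality, a half-space at distance $t$ from $y$ has $\pi_y$-mass at most $e^{-t^2}$. A unit ball containing a point at distance at least $t+2$ from $y$ lies in such a half-space. Hence

$$\pi_y(|X-y|\ge t+2)\le\mathcal Ne^{-t^2}. \tag{5}$$

Integrating gives $\mathbb E_{\pi_y}(|X-y|-2)_+^2\le1+\log\mathcal N$. Minkowski's inequality and (4) finish the proof.

*Part 3.* Let $T_x$ denote the tangent space at $x$. By Taylor's theorem and compactness, there is a constant $C$ such that $\operatorname{dist}(x',x+T_x)\le C|x-x'|^2$ for all $x,x'$ in the union of manifolds.

Here $\mathcal N=O(\lambda^{d/2})$. Undoing the rescaling in (5) gives $\mathbb E_{\pi_y}|X-y|^4=O(\lambda^{-2}\log^2\lambda)$, uniformly in $y\in M$. Averaging over $x\sim\pi_y$, we find a point $x$ with

$$\mathbb E_{\pi_y}\operatorname{dist}(X,x+T_x)^2=O(\lambda^{-2}\log^2\lambda).$$

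If $m(y)>d$, then $X$ has variance $1/(2\lambda)$ along some unit vector orthogonal to $T_x$. The left side is then at least $1/(2\lambda)$, which is impossible for large $\lambda$. ∎

### A.3 Tools for the Construction

**Spherical harmonics.** Let $\sigma_r$ be the uniform probability measure on $rS$. We identify functions and measures on $rS$ with those on $S$ by scaling. For a spherical harmonic $H$ of degree $\ell$, the Funk–Hecke formula (Dai & Xu, 2013) and the product formula for Bessel functions (Watson, 1944) give

$$\int_Se^{s\langle u,u'\rangle}H(u')\,\sigma_1(du')=i_\ell(s)H(u),\qquad i_\ell(s)=C_\ell\,s^\ell\prod_{j\ge1}\Big(1+\frac{s^2}{z_{\ell j}^2}\Big). \tag{6}$$

Here $C_\ell>0$, and the $z_{\ell j}$ are the positive zeros of $J_{\ell+b/2-1}$. Define

$$\chi_\ell(s)=\frac{s\,i_\ell'(s)}{i_\ell(s)}-\ell=\sum_{j\ge1}\frac{2s^2}{s^2+z_{\ell j}^2}. \tag{7}$$

This function increases strictly from $0$ to $\infty$, and $\chi_\ell(s)/s^2$ has negative derivative for $s>0$.

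Put $\kappa_r=\sigma_r/i_0(r)$, $\kappa=\kappa_1$ and $c=\chi_0(1)$. For $w\in S$,

$$\hat\kappa_r(w)=1,\qquad\nabla\hat\kappa_r(w)=\chi_0(r)\,w. \tag{8}$$

In particular, for $r\ge1$ the following measure is positive and equivalent to $\kappa$:

$$\beta_r:=\frac{c}{\chi_0(r)}\,\kappa_r+\Big(1-\frac c{\chi_0(r)}\Big)\delta_0\ \sim\ \kappa. \tag{9}$$

The relation $\sim$ is preserved by linear combinations and, by the product rule, by tensor products.

**The partition function.** For a measure $\mu$ on $(\mathbb R^b)^j$, let

$$\Phi_\mu(w)=e^{-c(|w|^2-j)/2}\,\hat\mu(w).$$

Let $\|\Phi\|$ be the largest of the suprema of $|\Phi|$, $|\nabla\Phi|$ and $\|\nabla^2\Phi\|_{\rm op}$. We use the following continuity property.

> **(C)** If signed measures $\xi_N$ on a fixed compact set have bounded total variation and tend weakly to $0$, then $\|\Phi_{\xi_N}\|\to0$.

Indeed, consider the $w$-derivatives of $e^{\langle x,w\rangle-c|w|^2/2}$ of order at most two, as functions of $x$ on the compact set. As $w$ varies they form a bounded equicontinuous family, and weak convergence is uniform over such a family.

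**Lemma A.3.** *(Sweeping.)* Let $0<r<r_1<r_2$. Let $\xi_N$ be signed measures on $rS$ that have bounded total variation and tend weakly to $0$. Then there are real-analytic functions $f_{N,1},f_{N,2}$, tending uniformly to $0$, such that

$$\xi_N\sim f_{N,1}\,\sigma_{r_1}+f_{N,2}\,\sigma_{r_2}.$$

*Proof.* Let $\xi_{N,\ell}$ be the harmonic component of $\xi_N$ of degree $\ell$. Its supremum is at most the total variation of $\xi_N$ times the dimension of the space of such harmonics, which is polynomial in $\ell$. For fixed $\ell$, it tends uniformly to $0$. By (6),

$$\hat\xi_N(su)=\sum_\ell i_\ell(rs)\,\xi_{N,\ell}(u),\qquad u\in S.$$

Define $\theta_\ell$ by $\chi_\ell(r)=\theta_\ell\chi_\ell(r_1)+(1-\theta_\ell)\chi_\ell(r_2)$. Comparing the series (7) term by term gives

$$1<\theta_\ell=\frac{\chi_\ell(r_2)-\chi_\ell(r)}{\chi_\ell(r_2)-\chi_\ell(r_1)}\le\frac{r_2^2-r^2}{r_2^2-r_1^2}\cdot\frac{r_1^2}{r^2}.$$

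Set

$$f_{N,1}=\sum_\ell\theta_\ell\frac{i_\ell(r)}{i_\ell(r_1)}\,\xi_{N,\ell},\qquad f_{N,2}=\sum_\ell(1-\theta_\ell)\frac{i_\ell(r)}{i_\ell(r_2)}\,\xi_{N,\ell}. \tag{10}$$

By (6), the coefficients are $O((r/r_1)^\ell)$. Both functions therefore extend harmonically beyond the unit ball, so they are real-analytic. They tend uniformly to $0$ by dominated convergence.

On $S$, the degree-$\ell$ part of the transform of $f_{N,1}\sigma_{r_1}+f_{N,2}\sigma_{r_2}$ equals $i_\ell(r)\xi_{N,\ell}$. By the choice of $\theta_\ell$, its radial derivative equals $i_\ell(r)(\ell+\chi_\ell(r))\xi_{N,\ell}$. Both agree with those of $\hat\xi_N$. Tangential derivatives agree because the values do. ∎

**Lemma A.4.** *(Stability of the contact set.)* There is $c_1>0$, depending only on $b$, with the following property. If $\mu\sim\kappa^{\otimes k}$ and $\|\Phi_\mu-\Phi_{\kappa^{\otimes k}}\|<c_1$, then $\Phi_\mu\le1$, with equality exactly on $T$.

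*Proof.* Write $\Phi_\kappa(w)=\psi(|w|)$. Then $\psi(1)=1$ and

$$(\log\psi)'(s)=s\,\big(\chi_0(s)/s^2-c\big).$$

By (7), $s=1$ is the unique maximum on $[0,\infty)$, and it is nondegenerate. Also $\log\psi(s)/s^2\to-c/2$ as $s\to\infty$. Hence $\psi(s)\le e^{-c_0(s-1)^2}$ for some $c_0>0$.

Put $\Delta(w)=\operatorname{dist}(w,T)$ and $c_1=1-e^{-c_0}$. Multiplying over the blocks gives

$$\Phi_{\kappa^{\otimes k}}\le e^{-c_0\Delta^2}\le1-c_1\min(1,\Delta^2).$$

The difference $E=\Phi_\mu-\Phi_{\kappa^{\otimes k}}$ and its gradient vanish on $T$. Taylor's theorem at a nearest point of $T$ gives $|E|\le\|E\|\min(1,\Delta^2)$. Adding the two bounds proves the lemma. ∎

**Lemma A.5.** *(From a partition function to a source.)* Let $\mu$ be a positive measure with $\Phi_\mu\le1$, and suppose that equality holds exactly on $T$. Let $\tau$ be the uniform probability measure on $T$, and let $\lambda=1/(2c)$. Then:

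1. $P(dx)=\hat\tau(x)\mu(dx)$ is a probability measure with all moments finite.
2. Its contact set is $cT$, and the uniform distribution on $cT$ is a minimizer.
3. Every minimizer is the image under $w\mapsto cw$ of a probability measure $\tau'$ on $T$ with $\hat\tau'=\hat\tau$ on $\operatorname{supp}\mu$.

*Proof.* Since $\hat\mu=1$ on $T$, we have $\int\hat\tau\,d\mu=\int\hat\mu\,d\tau=1$. The moments are finite because $\hat\mu$ is finite everywhere and $\hat\tau(x)\le e^{\sqrt k|x|}$.

Let $Q$ and $Q'$ be the images of $\tau$ and of any probability measure $\tau'$ on $T$. Then

$$g_{Q'}(x)=e^{-|x|^2/(2c)-ck/2}\,\hat\tau'(x),\qquad\mathbb E\left[\frac{K(X,cw)}{g_Q(X)}\right]=\Phi_\mu(w).$$

The remaining claims follow from Lemma A.1. ∎

### A.4 Proof of Theorem 4.1

**Step 1: one block.** Choose finitely supported positive measures $\alpha_N$ on $S$, with the same mass as $\kappa$, that converge weakly to $\kappa$. Lemma A.3 gives

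$$\kappa-\alpha_N\sim f_{N,1}\sigma_2+f_{N,2}\sigma_3,$$

with both densities tending uniformly to $0$. By (9), for $0<\epsilon_N<1/2$,

$$\nu:=(1-2\epsilon_N)\big(\alpha_N+f_{N,1}\sigma_2+f_{N,2}\sigma_3\big)+\epsilon_N(\beta_2+\beta_3)\ \sim\ \kappa.$$

Let $\epsilon_N\to0$ slowly enough that, for large $N$, $\nu$ has strictly positive density on $2S$ and $3S$. Let $\nu_1$ be the restriction of $\nu$ to these two spheres, and put $\nu_0=\nu-\nu_1$.

Then $\nu_0$ is positive and supported on a finite subset of $S\cup\{0\}$. As $N\to\infty$, it converges weakly to $\kappa$, and the mass of $\nu_1$ tends to $0$.

**Step 2: $k$ blocks.** For $j\ge1$, choose $s_j$ with $\chi_0(s_j)=jc$, and define

$$\eta_j=\frac1j\sum_{i=1}^j\delta_0^{\otimes(i-1)}\otimes\kappa_{s_j}\otimes\delta_0^{\otimes(j-i)}.$$

An $\eta_0$ factor is omitted. By (8), on $S^j$ we have $\hat\eta_j=1$ and $\nabla\hat\eta_j(w)=cw$. Thus $\eta_j\sim\kappa^{\otimes j}\sim\nu^{\otimes j}$.

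Define the positive measure $\mu$ by (2). The identity

$$\nu^{\otimes k}=\nu_0^{\otimes k}+\sum_{j=1}^k\nu_0^{\otimes(j-1)}\otimes\nu_1\otimes\nu^{\otimes(k-j)}$$

shows that $\mu\sim\nu^{\otimes k}\sim\kappa^{\otimes k}$.

The $\eta_j$ do not depend on $N$. So $\mu$ stays supported in a fixed compact set and converges weakly to $\kappa^{\otimes k}$. By (C) and Lemma A.4, we can fix $N$ such that $\Phi_\mu\le1$, with equality exactly on $T$.

**Step 3: rotations.** Every element of $SO(b)^k$ is a product of rotations in a fixed finite sequence of coordinate planes. Give these rotations angles $t\vartheta_1,t\vartheta_2,\dots$, with the $\vartheta_i$ rationally independent. By Kronecker's theorem, this defines an analytic curve $A:\mathbb R\to SO(b)^k$ with dense image.

Let $\zeta$ be a probability measure on $\mathbb R$ with infinite compact support. Write $A_\#\mu$ for the image of $\mu$ under $A$, and put

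$$\bar\mu=\int A(t)_\#\mu\;\zeta(dt).$$

Then $\Phi_{\bar\mu}(w)=\int\Phi_\mu(A(t)^{-1}w)\,\zeta(dt)$. Each $A(t)$ preserves $T$, so $\Phi_{\bar\mu}\le1$, with equality exactly on $T$. Let $P$ be the source that Lemma A.5 assigns to $\bar\mu$.

**Step 4: uniqueness.** Let $\tau'$ correspond to a minimizer, and put $h=\hat\tau'-\hat\tau$. Choose an atom $a\in T$ of $\nu_0^{\otimes k}$.

The analytic function $t\mapsto h(A(t)a)$ vanishes on $\operatorname{supp}\zeta$, which has an accumulation point. It therefore vanishes on $\mathbb R$. The points $A(t)a$ are dense in $T$, so $h=0$ on $T$.

Let $H(x)=\prod_iH_i(x_i)$ be a product of spherical harmonics of degrees $\ell_i$. By (6),

$$0=\int_ThH\,d\tau=\Big(\prod_ii_{\ell_i}(1)\Big)\int_TH\,d(\tau'-\tau).$$

The prefactor is positive, and such products span a dense subspace of $C(T)$. Hence $\tau'=\tau$.

Let $D$ be the distortion of the resulting optimal channel. By Lemma A.2, the closed image of every tight decoder contains $cT$, a compact manifold of dimension $(b-1)k$. A Lipschitz decoder onto $cT$ is tight. So $m^*(D)=(b-1)k$.

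**Step 5: the support.** By (2), $\operatorname{supp}\mu$ consists of finitely many points, together with finitely many pieces of the following form:

- The first $j-1$ blocks equal a fixed vector $a$, and each has norm $0$ or $1$.
- Block $j$ ranges over $2S$ or over $3S$.
- If $j<k$, one later block ranges over $s_{k-j}S$ and the others are zero.

Regard the isolated points as pieces in which all $k$ blocks are fixed. Rotations preserve the block norms, and these determine $j$, the choice of radius and the position of the later block. So $A(t)$ moves each piece only through its fixed part $a$.

Each of the finitely many curves traced by these fixed parts is analytic, and is therefore either constant or has isolated critical points. Choose $t_0$ at which all the nonconstant ones have nonzero velocity. On a short enough interval around $t_0$, they are embedded arcs and the moving pieces remain disjoint.

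Take $\zeta$ uniform on this interval. Each component of the support is then the product of an arc or a point with at most two spheres, so its dimension is at most $1+2(b-1)$. Its density is positive and analytic by Step 1 and the analyticity of $A$ and $\hat\tau$. This proves property 1.

Alternatively, give $\zeta$ the support $\{0\}\cup\{2^{-i}:i\ge1\}$. The support of $P$ is then compact, and is a countable union of manifolds of dimension at most $2b-2$. ∎

*Remark.* Lemma A.5 and Step 4 do not use that $\tau$ is uniform. Every probability measure on $cT$ is the unique optimal reproduction distribution of some source with this same support.

### A.5 Proofs of the Further Results

*Proof of Corollary 4.2.* Let $B=4\log2$, and let $X'$ be uniform on $\{\sqrt{cB}\,e_i:i=1,2,3\}\subset\mathbb R^3$. With $\lambda=1/(2c)$ and $y'=\sqrt{cB}\,u$,

$$\mathbb E\,K(X',y')=\tfrac13\sum_ie^{-B|e_i-u|^2/2}.$$

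This function has exactly four global maximizers: $u=(\frac13,\frac13,\frac13)$ and the three permutations of $(\frac23,\frac16,\frac16)$. This is the critical case of the three-state Curie–Weiss–Potts model (Ellis & Wang, 1990). Call the maximum value $v$ and the set of maximizing $y'$ values $M'$.

Let $Q'_s$ put mass $s$ on the first maximizer and $(1-s)/3$ on each of the others. By symmetry, $g_{Q'_s}=v$ at all three source points.

Let $Q$ be uniform on $cT$. By Lemma A.1, every $Q\otimes Q'_s$ is a minimizer for $(X,X')$, and the contact set is $cT\times M'$. The distortion contributed by $X'$ is $cB\,(\frac23s+\frac12(1-s))$. So $\lambda$ is associated to a nondegenerate interval of distortions.

Any minimizer $\tilde Q$ is supported on $cT\times M'$ and satisfies $g_{\tilde Q}(x,x')=v\,g_Q(x)$ on the support of the source. Averaging over $x'$ shows that its first marginal $\tilde Q_1$ has $g_{\tilde Q_1}=g_Q$ on $\operatorname{supp}P$. Theorem 4.1 gives $\tilde Q_1=Q$. The support of $\tilde Q$ therefore projects onto $cT$, and Lemma A.2 finishes the proof. ∎

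*Proof of Proposition 4.3.* In Step 1, take $\alpha_N$ to have equal weights on a regular $N$-gon. Then $\kappa-\alpha_N$ has no harmonic component of degree below $N$. By (10), the densities $f_{N,i}$ are $O(2^{-N})$, and we may take $\epsilon_N=O(2^{-N})$.

The measure $\kappa-\alpha_N$ also annihilates all polynomials of degree below $N$. Its transform and the first two derivatives are therefore bounded by a constant times

$$\sum_{j\ge N-2}\frac{|w|^j}{j!}\le2^{2-N}e^{2|w|}.$$

Hence $\|\Phi_{\nu_0}-\Phi_\kappa\|$ and $\|\Phi_{\nu_1}\|$ are both $O(2^{-N})$.

Since $\chi_0(s)/s\to1$, we have $s_j=O(k)$ for $j\le k$. Each $\eta_j$ has mass at most one, so $\|\Phi_{\eta_j}\|\le e^{O(k^2)}$. The product rule now gives

$$\|\Phi_\mu-\Phi_{\kappa^{\otimes k}}\|\le e^{O(k^2)}\,2^{-N}.$$

The constant in Lemma A.4 does not depend on $k$, so some $N=O(k^2)$ suffices.

There are $O(k^2(N+1)^k)$ pieces. Each is the product of an arbitrarily short arc, or a point, with at most two circles of radius $O(k)$. Each is therefore covered by $O(k^2)$ balls of radius $\lambda^{-1/2}=\sqrt{2c}$. Thus $\log\mathcal N=O(k\log k)$, while $m^*(D)=k$. ∎

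*Proof of Theorem 4.4.* Take $b=n$ and $k=1$. Start from $\mu^{(0)}=\sum_{r\ge1}p_r\beta_r\sim\kappa$, where the sum is over integers and the weights are positive with sum one. For $r\ge2$, choose $p_r\le e^{-r^2}$ so small that

$$\sum_{r\ge2}p_r\,\|\Phi_{\beta_r}-\Phi_\kappa\|<c_1/4.$$

We discretize the spheres one at a time. At step $r$, the current measure has a positive density on $rS$. Replace this part by a finitely supported positive measure on $rS$ with the same mass. Then use Lemma A.3 to restore equivalence with $\kappa$, by adding densities on $(r+1)S$ and $(r+2)S$.

By that lemma and (C), a fine enough discretization ensures the following:

- The atoms form an $e^{-2r}$-net of $rS$.
- Each added density is at most one third, in absolute value, of the initial density on its sphere.
- The function $\Phi$ changes by at most $2^{-r}c_1/4$ in norm.

Each sphere is corrected at most twice before it is discretized. Its density thus stays positive, and its mass stays below $2p_r$.

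The limit $\mu$ consists of an atom at $0$ and finitely many atoms on each sphere. The functions $\Phi$ converge in norm, and their limit is $\Phi_\mu$ by dominated convergence. Hence $\mu\sim\kappa$ and $\|\Phi_\mu-\Phi_\kappa\|<c_1$. Lemmas A.4 and A.5 give a source with the stated support and moments, and with contact set $cS$.

It remains to prove uniqueness. For a minimizer $\tau'$, the function $h=\hat\tau'-\hat\tau$ vanishes at every atom and satisfies $|\nabla h(x)|\le2e^{|x|}$. The net property gives $|h|\le2e^{-r}$ on $rS$. For a spherical harmonic $H$ of degree $\ell$, (6) then yields

$$i_\ell(r)\left|\int_SH\,d(\tau'-\tau)\right|\le2e^{-r}\sup_S|H|.$$

Since $i_\ell$ is positive and increasing, letting $r\to\infty$ shows that $\tau'=\tau$. Lemma A.2 gives $m^*(D)=n-1$ at the distortion $D$ of the optimal channel. ∎
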